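# Promotions When Customers Remember the Second-Best Offer: Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baek, Ma, and Mitrofanov study a customer whose reference is the lowest of the last $\ell$ prices, drawn from a finite set $\mathcal P$. When gains increase with the reference, they find an optimal price cycle using only $|\mathcal P|$ states. We ask what happens, under the same monotonicity assumption, when the reference is the $k$-th lowest of the last $\ell$ prices.

With $\mathcal P$ and $\ell$ part of the input, we prove that the problem is strongly NP-hard for every fixed $k\ge2$ and for every fixed rational quantile strictly between 0 and 1, including the median. In these cases the trivial running time $|\mathcal P|^{O(\ell)}$ cannot be improved to $|\mathcal P|^{o(\ell)}$ under the Exponential Time Hypothesis. Polynomial-time solvability returns at $k=\ell$. For nonnegative gains and every $k$, we determine the exact worst-case performance of "$(\ell-k+1)$-up-$k$-down" cycles, and give an approximation scheme whose running time is polynomial in $|\mathcal P|$ and $\ell$.

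## 1 Introduction

A promotion is judged against past prices, and these are often summarized by an order statistic. European price-indication rules measure a discount against the lowest price of the previous 30 days, while Amazon's "Typical Price" is based on a median. The coupon algorithm deployed by Baek, Ma, and Mitrofanov [2025] uses both the best and the median coupon of the last 28 days as features.

Baek et al. develop a theory for the best offer. If the customer remembers the lowest of the last $\ell$ prices, then some "$\ell$-up-1-down" cycle is optimal: it holds each price increase for $\ell$ days and each decrease for one day. This reduces a Markov Decision Process (MDP) with $|\mathcal P|^\ell$ states to one with $|\mathcal P|$ states.

Every order statistic takes only $|\mathcal P|$ values and is monotone in past prices, so one might expect a similar reduction for all of them. Does it survive if the customer dismisses one exceptional deal and remembers the second-best, or remembers the median? Section 1.1 outlines our negative answer, and Section 1.2 outlines what can still be guaranteed.

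### 1.1 Model and Exact Optimization (details in Section 2)

*Rank-based reference model.* Offering price $p$ at reference $r$ earns a gain $g(r,p)$ that is weakly increasing in $r$. The reference is the $k$-th lowest of the last $\ell$ prices, and the objective is long-run average gain.

*Complexity of optimal policies.* For every $k\ge2$, the problem encodes the search for an independent set of size $\ell-k$ in a graph (Theorem 2.3). This gives strong NP-hardness for each fixed $k\ge2$ and each fixed rational interior quantile, even when the gain is revenue under downward-sloping demand. Under the Exponential Time Hypothesis (ETH), moving from the best to the second-best offer raises the exponent of $|\mathcal P|$ in the running time from $O(1)$ to $\Theta(\ell)$.

We also solve the case $k=\ell$ in polynomial time (Theorem 2.10). Unless P = NP, the minimum and the maximum are therefore the only tractable fixed rational quantiles.

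*Proof technique.* To raise the reference past a level, the seller must exceed that level on $\ell-k+1$ days. A gradual increase thus consists of $\ell-k+1$ interleaved paths through the price set. For $k=1$, Baek et al. use averaging to make all these paths identical.

For $k\ge2$, the seller can also run $k-1$ sales per window without lowering the reference. We use the timing of these sales to force exactly one path to differ from the rest. That path then imposes packing constraints on the others.

### 1.2 Approximate Optimization (details in Section 3)

*Up-down cycles and tightness.* The natural analogue of $\ell$-up-1-down holds increases for $\ell-k+1$ days and decreases for $k$ days. For nonnegative gains, the best such cycle earns at least a fraction
$$\frac{k\ell}{k\ell+(k-1)(\ell-k+1)}$$
of the optimum, and this is tight for all $k$ and $\ell$ (Theorem 3.2). The fraction is 1 at $k=1$, which recovers the theorem of Baek et al. It is $2\ell/(3\ell-1)$ both for the second-best offer and for the median of an odd window.

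*Approximation scheme.* For nonnegative gains and fixed $\varepsilon>0$, a cycle within a factor $1-\varepsilon$ of optimal can be found in time polynomial in $|\mathcal P|$ and $\ell$, uniformly in $k$ (Theorem 3.3). Our hardness result rules out polynomial dependence on $1/\varepsilon$ unless P = NP.

### 1.3 Related Work

*Dynamic pricing with reference effects.* The closest work is Baek et al. [2025]. We take from it the monotonicity assumption, generator cycles, reduced MDPs with unequal transition times, and the idea of splitting a cycle at repeated reset points. References based on the lowest past price also appear in the peak-end models of Nasiry and Popescu [2011] and Cohen-Hillel et al. [2023]. We know of no earlier complexity results for interior order statistics.

*Hardness of promotion planning.* Cohen et al. [2020] give an algorithm exponential in the memory length and prove NP-hardness for general demand functions of past prices. Cohen-Hillel et al. [2023] prove hardness of high-low planning with multiple items. Our instances have one item, no business rules, and a time-invariant monotone gain that depends on the past through a single number.

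*Techniques.* Analyzing an order statistic one threshold at a time is the threshold decomposition of Fitch et al. [1984]. Summarizing a sliding window by chunks is standard for data streams [Zhu and Shasha, 2002].

## 2 Details of Model and Exact Optimization

### 2.1 Model and MDP Formulation

*Model.* Let $\mathcal P$ be a set of $n$ prices with maximum $\bar p$. Fix integers $1\le k\le\ell$, and write
$$a:=\ell-k+1.$$
The reference $r_t$ on day $t$ is the $k$-th lowest of $p_{t-\ell},\dots,p_{t-1}$, counted with multiplicity. Day $t$ earns $g(r_t,p_t)$.

**Definition 2.1** (Baek et al.). A gain function $g:\mathcal P^2\to\mathbb R$ is *reference-monotone* if $g(r,p)\le g(r',p)$ whenever $r\le r'$.

All gain functions in this paper are reference-monotone. For computational statements, $g$ is a table of rationals and $\ell$ is written in unary.

*Reduction to price cycles.* The last $\ell$ prices form the state of a deterministic MDP. A *price cycle* is a periodic sequence of prices, extended in both directions. We write one period as a string, with $p^j$ denoting $j$ copies of $p$.

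Let $\mathsf{OPT}=\mathsf{OPT}(\ell,k)$ be the best average gain of a price cycle. A walk in a finite graph decomposes into cycles and one simple path, so any sequence earns at most $T\cdot\mathsf{OPT}+O(1)$ in $T$ days. A maximum mean cycle can be found in time polynomial in the size of the graph [Karp, 1978], which here is $n^{O(\ell)}$.

*Thresholds.* Since $\ell=a+k-1$, we have the following *scanning rule*:

> $r_t\ge\theta$ if and only if, reading backward from day $t-1$, we meet $a$ prices at least $\theta$ before we meet $k$ prices below $\theta$.

Fix a threshold $\theta$. Call a day *high* if its price is at least $\theta$, and *low* otherwise. In a price cycle that has high days, number them consecutively. Let *gap $i$* consist of the days strictly between high days $i-1$ and $i$.

**Lemma 2.2.** Periodically mark some low days whose reference is at least $\theta$. Let $z_i$ count the marked days in gap $i$, and let $S_i:=z_{i-a+1}+\dots+z_i$.

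(a) $S_i\le k$. If $S_i=k$, then within gaps $i-a+1,\dots,i$, no unmarked day precedes a marked day.

(b) If high day $i$ has reference at least $\theta$, then these gaps contain at most $k-1$ days in total.

(c) Over one period, $\sum_iS_i$ is $a$ times the number of marked days.

*Proof.* Only $a-1$ high days separate gaps $i-a+1,\dots,i$. Consider a day with reference at least $\theta$ that lies in these gaps or is high day $i$. By the scanning rule, at most $k-1$ days of these gaps precede it. Applying this to the last marked day gives (a), and applying it to high day $i$ gives (b). Each gap appears in $a$ of the sums, which gives (c). ∎

### 2.2 Complexity of Optimal Policies

**Theorem 2.3.** Given integers $k\ge2$ and $\ell\ge k+2$ and a graph on $N$ vertices, one can construct in time polynomial in $N$ and $\ell$ an instance with $n=O(N^3+kN^2)$ prices and polynomially bounded, reference-monotone integer gains, such that:

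- if the graph has an independent set of size $\ell-k$, then $\mathsf{OPT}\ge1/(n+2\ell)$;
- otherwise, $\mathsf{OPT}\le0$.

We derive the complexity consequences in Section 2.4.

### 2.3 Proof of Theorem 2.3

Lemma 2.5 turns an independent set into a profitable cycle. For the converse, Lemma 2.6 determines the shape of a cycle that wastes no opportunity for a sale, and Lemma 2.7 extracts an independent set from it.

*Prices.* We seek an independent set of size $a-1\ge2$. After adding a vertex adjacent to all others, we may assume that no vertex is isolated. Let the vertices be $1,\dots,N$ and the edges be $e_1,\dots,e_E$.

There is one *track* for each vertex, and an additional track $N+1$ called the *checker*. There are *layers* $j=1,\dots,2E+1$. If $j=2f$ and $v\in e_f$, then track $v$ owns the $k$ triples $(j,v,1),\dots,(j,v,k)$ in layer $j$. Otherwise it owns only $(j,v,1)$ in that layer.

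Identify the triples, in lexicographic order, with the integers $1,\dots,X-1$. Set
$$Y:=X+1,\qquad Z:=X+2,\qquad \mathcal P:=\{0,1,\dots,Z\}.$$
Each track starts at 0 and passes through its own triples in increasing order.

*Gains.* A *move* $u\to p$ offers price $p$ and has *requirement* $u$, meaning that the reference must be at least $u$. Let $R:=aX+a+1$ and $M:=2R$. The *value* of a move is its main term minus its cost:

| Move | Requirement $\to$ price | Main term | Cost |
|---|---|---|---|
| step | $u\to u'$, consecutive on a track | $0$ | $u'-u$ |
| entry (vertex) | last triple $u$ of the track $\to Y$ | $-kM$ | $X-u$ |
| entry (checker) | last triple $u$ of the checker $\to Z$ | $-kM$ | $X-u+1$ |
| lift | $Y\to Z$ | $-(k-1)M$ | $1$ |
| close | $Z\to X$ | $-(k-1)M$ | $-R$ |
| sale | $X\to0$ | $aM$ | $0$ |
| jump | $0\to Z$ | $-(k+1)M$ | $0$ |

Define $g(r,p)$ as the maximum of $-(k+1)M$ and the values of all moves $u\to p$ with $u\le r$. This function is reference-monotone and satisfies the size bounds.

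A move $u\to p$ *crosses* $\theta$ if $u<\theta\le p$. Apart from closes and jumps, a move costs 1 for each threshold in $\{1,\dots,X\}$ that it crosses, plus 1 if its price is $Z$. A step within one layer is *short*. All other steps, and all entries, are *long*.

**Example 2.4.** Let $k=2$ and $\ell=4$, and take the graph with edges $\{1,2\}$ and $\{2,3\}$. Then $X=25$, and the tracks with their entries are:

- track 1: $0,1,5,6,11,15,21,Y$;
- track 2: $0,2,7,8,12,16,17,22,Y$;
- track 3: $0,3,9,13,18,19,23,Y$;
- checker: $0,4,10,14,20,24,Z$.

The independent set $\{1,3\}$ gives the following cycle, with short steps underlined:
$$1,3,4,\ 5,9,10,\ \underline{6},11,13,14,\ 15,18,20,\ 21,\underline{19},23,24,\ Y,Y,Z,\ 0,\ Z,Z,X,\ 0,0.$$
The checker's step $10\to14$ sees the window $10,6,11,13$, whose second-lowest price is 10. With tracks 1 and 2, both 6 and 8 would intervene, and this step would fail. The checker's entry supplies the first of the three $Z$'s needed by the close.

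**Lemma 2.5.** If the graph has an independent set of size $a-1$, then $\mathsf{OPT}\ge1/(n+2\ell)$.

*Proof.* Take the tracks of the independent set together with the checker. List all their steps and entries in increasing order of requirement, breaking ties by price. The long moves then appear in weakly increasing order of price, and the list ends with the entries $Y^{a-1}Z$. Complete the cycle by appending
$$0^{k-1}\,Z^{a-1}\,X\,0^k,$$
regarded as sales, lifts, a close, and sales. The appended days meet their requirements by the scanning rule.

Consider a listed day whose requirement $u\ge1$ lies in layer $j$. Each of the $a$ tracks has one move crossing $u$. These moves precede the day and have requirements in layer $j-1$ or $j$, where price 0 counts as layer 0.

A long move with price below $u$ precedes all the crossing moves. It precedes the long ones by the ordering of prices, and it precedes a short one because the latter has requirement $u-1$. So while we read backward to the earliest crossing move, the only prices below $u$ that we meet come from short steps in layers $j-1$ and $j$. Only one of these layers is even, so independence leaves at most $k-1$ such steps. The requirement is therefore met.

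The main terms sum to $(2k-1)aM-akM-a(k-1)M=0$. The costs sum to $aX+a-R=-1$. The cycle thus earns at least 1 per period, and its length is at most $X+2\ell\le n+2\ell$. ∎

For the converse, take any price cycle. Label each day whose gain exceeds $-(k+1)M$ by a move attaining that gain. Replace every other day by a jump. This only raises prices and references, so all requirements hold, and the total value of the labels equals the original total gain.

If no price is at least $X$, then all days are steps and the total value is negative. Otherwise, apply Lemma 2.2 with $\theta=X$, marking the sales. Give high day $i$ the *quota*
$$Q_i:=\begin{cases}k-1&\text{for a lift or close},\\ k&\text{for an entry},\\ k+1&\text{for a jump}.\end{cases}$$
Then $S_i\le Q_i$, and by Lemma 2.2(c) the main terms over one period sum to
$$-M\sum_i(Q_i-S_i).\tag{1}$$

A *stretch* consists of the days after one close, up to and including the next close. It is *tight* if $S_i=Q_i$ for all its high days. A tight stretch contains no jump. When discussing a stretch, we number the high days so that the two closes are $0$ and $m$.

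**Lemma 2.6.** In a tight stretch, $m>a$ and high days $1,\dots,a$ are entries. Moreover, $z_1=k$, these $k$ sales are consecutive, and $z_2=\dots=z_a=0$.

*Proof.* Suppose high day 1 is a lift or close. Reading backward from it, we meet high day 0 and the $S_1=k-1$ sales before we meet $a$ prices at least $Y$. These are $k$ prices below $Y$, so its requirement fails. Hence high day 1 is an entry. Then $S_1=k>S_0$, so $z_1\ge1$.

Let $t_0$ be the last sale in gap 1. By Lemma 2.2(a), the $k$ sales counted in $S_1$ are separated only by high days, at most $a-1$ in total. Thus $r_{t_0+1}=0$. Day $t_0+1$ is not a jump, so it is a step in gap 1.

For $1\le i\le\min\{a,m\}$, gaps $i-a+1,\dots,i$ contain this step and $S_i\ge k-1$ sales. By Lemma 2.2(b), high day $i$ has reference below $X$, so it is an entry. In particular $m>a$.

If $z_i>0$ for some $2\le i\le a$, then the step precedes a sale counted in $S_i=k$, contradicting Lemma 2.2(a). Therefore $z_1=S_a=k$. These sales are consecutive, again by Lemma 2.2(a). ∎

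**Lemma 2.7.** Suppose a stretch has negative total cost, and both it and the next stretch are tight. Then the graph has an independent set of size $a-1$.

*Proof.* Let $t_0$ be the last of the $k$ consecutive sales in gap 1. Call the days after $t_0$, through high day $a$, the *climb*. It consists of steps and $a$ entries. Because of those $k$ sales, the scanning rule gives the following for every $\theta\ge1$:

> $(*)$ A day after $t_0$ with requirement at least $\theta$ is preceded by $a$ days after $t_0$ with price at least $\theta$.

*Step 1: the costs have no slack.* By $(*)$, for each $\theta\in\{1,\dots,X\}$, the first $a$ days of the climb with price at least $\theta$ all cross $\theta$. Also by $(*)$, the close is preceded within the stretch by $a$ days with price $Z$. The cost excluding the close is therefore at least $aX+a=R-1$.

The total cost is a negative integer, so equality holds. Thus exactly $a$ days of the stretch cross each $\theta\in\{1,\dots,X\}$, all of them in the climb, and exactly $a$ days have price $Z$. In particular, high days $a+1,\dots,m-1$ are lifts. The number of checker entries is then $2a+1-m$, so $m\le2a+1$.

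*Step 2: there is exactly one checker entry.* Lemma 2.6 for the next stretch gives $z_{m+1}=k$. As $S_{m+1}\le k$, we get $z_{m-a+2}=\dots=z_m=0$. Using $k\ge2$,
$$z_{m-a+1}=S_m=k-1>0.$$
The index $m-a+1$ lies in $\{2,\dots,a+2\}$, and $z_2=\dots=z_a=0$. If the index were $a+2$, then $S_{a+1}=S_{a+2}=k-1$ would give $z_{a+2}=z_2=0$. So the index is $a+1$. Hence $m=2a$, and there is one checker entry.

*Step 3: the climb is a sorted union of tracks.* For $1\le x<X$, equally many days cross $x$ and $x+1$. So equally many days of the climb have price $x$ and requirement $x$. All moves of track $v$ are therefore used the same number $y_v$ of times, with $y_{N+1}=1$ and $\sum_{v\le N}y_v=a-1$.

A day of the climb with requirement $u$ crosses $u+1$. By Step 1, it is among the first $a$ days with price at least $u+1$. By $(*)$, it precedes every day of the climb with a larger requirement.

*Step 4: the checker tests every edge.* Let $e_f=\{v,v'\}$. Let $u<u'$ be the checker's triples in layers $2f-1$ and $2f$, and let $t<t'$ be the days of the climb with these requirements. By Step 3, all $(k-1)(y_v+y_{v'})$ short steps in layer $2f$ occur between $t$ and $t'$. Their prices are below $u'$.

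Any day strictly between $t$ and $t'$ with price at least $u'$ crosses $u'$. So does day $t$, which leaves at most $a-1$ such days. Since $r_{t'}\ge u'$, the scanning rule yields
$$(k-1)(y_v+y_{v'})\le k-1.$$
Thus $y_v+y_{v'}\le1$ on every edge. No vertex is isolated, so $(y_v)_{v\le N}$ is the indicator of an independent set of size $a-1$. ∎

*Completing the proof of Theorem 2.3.* Suppose there is no independent set of size $a-1$. If the cycle has no close, then all costs are nonnegative, and its value is at most 0 by (1).

Otherwise, let $d$ be the number of non-tight stretches per period. Then (1) is at most $-Md$. By Lemma 2.7, at most $2d$ stretches per period have negative cost, and each has cost at least $-R$. The total value is at most $-Md+2dR=0$. Together with Lemma 2.5, this proves the theorem. ∎

### 2.4 Computational Consequences; the Highest Rank

**Corollary 2.8.** Fix an integer $k\ge2$, or fix a rational $\alpha\in(0,1)$ and let $k=\lceil\alpha\ell\rceil$. With $\mathcal P$, $\ell$, and a nonnegative reference-monotone $g$ as input:

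(a) Computing $\mathsf{OPT}$ is strongly NP-hard, and has no fully polynomial-time approximation scheme unless P = NP.

(b) Under ETH, it cannot be done in time $f(\ell)\,n^{o(\ell)}$ times a polynomial in the input length, for any computable $f$.

Both statements hold even if $g(r,p)=p\,q(r,p)$ for a purchase probability $q$ that is weakly increasing in $r$ and weakly decreasing in $p$.

*Proof.* Deciding whether an $N$-vertex graph has an independent set of size $s$ is NP-hard, and under ETH it has no $f(s)N^{o(s)}$-time algorithm [Chen et al., 2006]. In either regime, $\ell-k$ grows linearly with $\ell$ in increments of 0 or 1. For every large $s$, we can therefore choose $\ell=O(s)$ with $\ell-k=s$ and $k\ge2$.

Apply Theorem 2.3 and add $(k+1)M$ to all gains. They become integers in $[0,U]$ for a polynomially bounded $U$. The two cases of the theorem differ by an inverse polynomial, which gives (a) and (b).

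For the last claim, relabel the prices as $1,\dots,n$ and set
$$q(r,p):=\frac{nU+g(r,p)}{(n+1)Up}\in\Big[\frac1{p+1},\frac1p\Big].$$
This has the required monotonicity, and $p\,q(r,p)$ is an increasing affine function of $g(r,p)$. ∎

For fixed $k$, this hardness arises even though optimal cycles have polynomial length.

**Proposition 2.9** (proven in Appendix A). Some optimal price cycle has length at most $n(n\ell)^k$. Hence, for each fixed $k\ge2$, deciding whether $\mathsf{OPT}$ exceeds a given rational is NP-complete.

At the other end of the window, a simple structure reappears. Let $\mu(r)\in\arg\max_p g(r,p)$ be a myopically best price at reference $r$.

**Theorem 2.10** (proven in Appendix B). If $k=\ell$ and $g$ is reference-monotone, then some optimal price cycle has the form
$$\rho_0\,\mu(\rho_0)^{j_0}\cdots\rho_{d-1}\,\mu(\rho_{d-1})^{j_{d-1}},$$
where the $\rho_i$ are distinct and each $j_i\in\{0,\ell-1\}$. It can be found in polynomial time.

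## 3 Details of Approximate Optimization

### 3.1 Up-Down Cycles and Tightness

**Definition 3.1.** Let $\tau(r,p):=a$ if $p>r$, and $\tau(r,p):=k$ otherwise. An *$a$-up-$k$-down* cycle is obtained from a generator cycle $(\rho_0,\dots,\rho_{d-1})$ of distinct prices by offering each $\rho_i$ for a block of $\tau(\rho_{i-1},\rho_i)$ days, with indices modulo $d$. Constant prices are the case $d=1$.

**Theorem 3.2.** For nonnegative reference-monotone $g$, the best $a$-up-$k$-down cycle has average gain
$$\lambda\ge\frac{k\ell}{k\ell+a(k-1)}\,\mathsf{OPT}.$$
For every $k$ and $\ell$, equality holds on a two-price instance with $\mathsf{OPT}>0$.

*Proof.* We first show that the reference is $\rho_{i-1}$ throughout block $i$. This is clear for a constant price. Otherwise, fix $\theta$. Every finite maximal run of prices at least $\theta$ starts with a block of length $a$. So if $\rho_{i-1}\ge\theta$, the $a$ days before block $i$ are high, and block $i$ is either high or has length $k$. The scanning rule then gives a reference of at least $\theta$ throughout block $i$. Exchanging high with low and $a$ with $k$ handles the case $\rho_{i-1}<\theta$.

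*A monotone potential.* In the complete directed graph on $\mathcal P$ with loops, give arc $(r,p)$ the weight
$$\omega(r,p):=\tau(r,p)\big(g(r,p)-\lambda\big).$$
By the previous paragraph, no cycle has positive weight. Let $h(r)$ be the maximum weight of a possibly empty walk from $r$. Then
$$\omega(r,p)\le h(r)-h(p).\tag{2}$$
Only strictly downward arcs can have positive weight, because $g(r,p)\le g(p,p)\le\lambda$ when $r\le p$.

We claim that $h(r)\le h(r')$ for $r<r'$. On a best walk from $r$, let $(x,y)$ be the first arc that has positive weight or has $y>r'$. If there is none, then $h(r)\le0\le h(r')$. Otherwise $x\le r'$ and $\tau(x,y)=\tau(r',y)$. Replacing the walk up to $y$ by the single arc $(r',y)$ does not decrease its weight, proving the claim.

For each price $\theta$ other than the lowest, let $\Delta_\theta\ge0$ be the increase in $h$ from the next lower price to $\theta$. Applying (2) from the lowest price to $\bar p$ and using $g\ge0$ gives $\sum_\theta\Delta_\theta\le a\lambda$.

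*Bounding an arbitrary cycle.* Let $D_\theta$, $U_\theta$, and $H_\theta$ be the fractions of days with $p_t<\theta\le r_t$, with $r_t<\theta\le p_t$, and with $\theta\le\min\{r_t,p_t\}$, respectively. Dividing (2) by $\tau$ and averaging shows that the average gain is at most
$$\lambda+\sum_\theta\Delta_\theta x_\theta,\qquad\text{where } x_\theta:=\frac{D_\theta}k-\frac{U_\theta}a.$$
Lemma 2.2, with every eligible day marked, gives $aD_\theta\le kU_\theta+(k-1)H_\theta$. This also holds trivially if there are no high days. Equivalently, $akx_\theta\le(k-1)H_\theta$. Adding $(k-1)kx_\theta\le(k-1)D_\theta$ yields $\ell kx_\theta\le k-1$. Hence
$$\mathsf{OPT}\le\lambda\Big(1+\frac{a(k-1)}{k\ell}\Big).$$

*Tightness.* Take $\mathcal P=\{0,1\}$ with $g(0,\cdot)=0$, $g(1,1)=1$, and $g(1,0)=(\ell+1)/k$. The three up-down cycles have average gains 0, 1, and 1. The cycle $1^a0^{k-1}$ keeps the reference at 1 and has average gain $1+a(k-1)/(k\ell)$. ∎

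### 3.2 Approximation Scheme

**Theorem 3.3** (proven in Appendix C). For nonnegative reference-monotone $g$, any $1\le k\le\ell$, and any $\varepsilon\in(0,1)$, a price cycle earning at least $(1-\varepsilon)\mathsf{OPT}$ can be computed deterministically in time $n^{O(1/\varepsilon^4)}$ times a polynomial in the input length.

For small $k$, the algorithm divides the window into a few chunks and remembers the $k$ lowest prices of each. For large $k$, it first restricts prices to change only at regular intervals, which reduces $k$ to $O(1/\varepsilon^3)$.

## 4 Conclusion

Under reference-monotonicity, optimal promotion cycles are easy to compute when the customer remembers the best or the worst recent offer. They are strongly NP-hard to compute for the second-best offer and for the median, although nonnegative gains permit arbitrarily good approximation.

Our reduction needs both the number of prices and $\ell-k$ to grow. It does not settle the exact complexity when $\ell-k\ge1$ is fixed, as for the second-highest price, or for the median with a fixed number of prices. We also leave open whether the median problem lies in NP.

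## References

- J. Baek, W. Ma, and D. Mitrofanov. 2025. Personalized promotions in practice: Dynamic allocation and reference effects. arXiv:2512.23781.
- J. Chen, X. Huang, I. A. Kanj, and G. Xia. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72(8).
- M. C. Cohen, S. Gupta, J. J. Kalas, and G. Perakis. 2020. An efficient algorithm for dynamic pricing using a graphical representation. *Production and Operations Management* 29(10).
- T. Cohen-Hillel, K. Panchamgam, and G. Perakis. 2023. High-low promotion policies for peak-end demand models. *Management Science* 69(4).
- J. P. Fitch, E. J. Coyle, and N. C. Gallagher. 1984. Median filtering by threshold decomposition. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 32(6).
- R. M. Karp. 1978. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics* 23(3).
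- J. Nasiry and I. Popescu. 2011. Dynamic pricing with loss-averse consumers and peak-end anchoring. *Operations Research* 59(6).
- Y. Zhu and D. Shasha. 2002. StatStream: Statistical monitoring of thousands of data streams in real time. In *Proceedings of VLDB*.

## A Proof of Proposition 2.9

Take a shortest optimal cycle. Call day $t$ a *peak* if $r_{t'}\le r_t$ for all $t\le t'<t+\ell$. From a non-peak we can advance fewer than $\ell$ days to a strictly higher reference, so any $n\ell$ consecutive days contain a peak.

The *signature* of a peak $t$ consists of $r_t$ and the truncated window $(\min\{p_{t-j},r_t\})_{j=1}^\ell$. At most $k-1$ entries are below $r_t$, so there are at most $n(n\ell)^{k-1}$ signatures.

Suppose two peaks in one period share a signature, with reference $\rho$ and truncated window $\sigma$. They cut the cycle into two segments. Play either segment from any window that is coordinatewise at least $\sigma$. Truncating prices at $\rho$ does not change an order statistic that is at most $\rho$, so no reference in the first $\ell$ days of the segment decreases. Later references are unchanged, and the final window is again at least $\sigma$.

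Each segment can therefore be repeated without losing gain. The better one is a shorter optimal cycle, a contradiction. So the peaks have distinct signatures, and the length is at most $n(n\ell)^k$. For fixed $k$ this cycle is a polynomial certificate, and hardness follows from Theorem 2.3. ∎

## B Proof of Theorem 2.10

Write $G(r):=g(r,\mu(r))$. Form a multigraph on $\mathcal P$ that has, for all $r,p$ and $0\le j<\ell$, an arc from $r$ to $p$ with duration $j+1$ and reward $jG(r)+g(r,p)$. Let $\lambda$ be the best ratio of reward to duration over its cycles.

Some simple cycle attains $\lambda$. Its ratio is a linear-fractional, hence monotone, function of each $j$, so we may take every $j\in\{0,\ell-1\}$. Such a cycle can be found by subdividing these arcs into unit durations and applying Karp's algorithm.

After price $r$ is offered, the reference is at least $r$ for $\ell$ days. Offering $\mu(r)^jp$ then earns at least the reward of the arc. Thus a price cycle of the stated form earns at least $\lambda$.

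Conversely, cut any price sequence into labeled blocks, starting with label $\bar p$. A block labeled $\rho$ ends on its first price at least $\rho$, or after $\ell$ days, whichever comes first. Its highest price $p$ labels the next block.

By induction, the $\ell$ prices preceding each block are at most its label. Indeed, either $p\ge\rho$, or the block just completed fills the whole window. All references within a block labeled $\rho$ are therefore at most $\rho$. If the block has length $j+1$, it earns at most $jG(\rho)+g(\rho,p)$. The sequence is thus dominated by a walk in the multigraph, and $\mathsf{OPT}\le\lambda$. ∎

## C Proof of Theorem 3.3

Let $w:=\lceil5/\varepsilon\rceil$. We write "model $(L,k)$" for memory length $L$ and rank $k$. The $k$-th lowest of fewer than $k$ prices is taken to be $\bar p$.

**Lemma C.1.** For $1\le L\le\ell$, a cycle earning $V$ in model $(L,k)$ can be converted in polynomial time into one earning at least $(L/\ell)V$ in model $(\ell,k)$.

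*Proof.* Insert $\ell-L$ copies of $\bar p$ after every $L$ days. The new window of an original day consists of its old window and $\ell-L$ copies of $\bar p$, so its reference is unchanged. The inserted days have nonnegative gains. ∎

**Lemma C.2.** A cycle earning at least $(1-1/w)\mathsf{OPT}(\ell,k)$ can be found in time polynomial in the input length and $n^{kw}$.

*Proof.* Divide time into chunks of $b:=\lceil\ell/w\rceil$ days, and let $L:=\ell-b+1$. Let $\hat r_t$ be the $k$-th lowest price among the days before $t$ whose chunk begins at or after $t-\ell$. These days include the last $L$ days and are among the last $\ell$. So $\hat r_t$ is at least the reference of model $(\ell,k)$ and at most that of model $(L,k)$.

At most $w$ chunks are involved. To compute and update $\hat r_t$, it suffices to store $t\bmod b$ and the $k$ lowest prices of each chunk, padded with $\bar p$. This is a deterministic MDP with at most $bn^{kw}$ states.

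Its maximum mean cycle earns at least $\mathsf{OPT}(\ell,k)$ under $\hat r$, and hence also in model $(L,k)$. Apply Lemma C.1, noting that $L/\ell\ge1-1/w$. ∎

If $k<w^3$, Lemma C.2 proves the theorem. Otherwise set
$$s:=\lfloor k/w^3\rfloor,\qquad k':=\lfloor k/s\rfloor,\qquad\ell':=\lceil\ell/s\rceil,$$
so that $w^3\le k'\le2w^3$ and $k'\le\ell'$.

**Lemma C.3.** $\mathsf{OPT}(\ell',k')\ge(1-4/w)\,\mathsf{OPT}(\ell,k)$.

*Proof.* Divide an optimal periodic sequence for model $(\ell,k)$ into groups of $s$ days. Independently replace each group by a single day, as follows. With probability $1-2/w$, select a uniformly random day of the group and use its price. Otherwise use $\bar p$. Evaluate the result in model $(\ell'-2,k')$.

Condition on day $t$ being selected. The preceding $\ell'-2$ groups lie within its original window, because $(\ell'-1)s<\ell$. They therefore contain fewer than $k$ prices below $r_t$. The number $W$ of these prices that are selected is a sum of independent Bernoulli variables, with
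$$\operatorname{Var}W\le\mathbb EW\le(1-2/w)(k'+1)\le k'-k'/w.$$
Chebyshev's inequality gives $\Pr[W\ge k']\le w^2/k'\le1/w$. When $W<k'$, the new reference is at least $r_t$.

Since gains are nonnegative, the expected long-run average gain is at least $(1-2/w)(1-1/w)\mathsf{OPT}(\ell,k)$. Thus $\mathsf{OPT}(\ell'-2,k')\ge(1-3/w)\mathsf{OPT}(\ell,k)$. Lemma C.1 finishes the proof, since $2/\ell'\le1/w$. ∎

*Completing the proof of Theorem 3.3.* Apply Lemma C.2 to model $(\ell',k')$. This takes time polynomial in the input length and $n^{2w^4}$. By Lemma C.3, the resulting cycle earns at least $(1-5/w)\mathsf{OPT}(\ell,k)$ in that model.

Now repeat each of its days $s$ times, and consider a copy of a day whose reference was $r$. Its preceding $\ell$ days lie in its own group and the previous $\ell'$ groups. They contain at most $(s-1)+s(k'-1)\le k-1$ prices below $r$. Its reference in model $(\ell,k)$ is therefore at least $r$, so the new cycle earns at least $(1-\varepsilon)\mathsf{OPT}(\ell,k)$. ∎
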